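# The Value of Intervention in McKean–Vlasov Contagion with Steep Killing and Common Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much a regulator gains by lowering default intensities when the killing rate is a steep exponential function of the state. The setting is a multi-population contagion model with common noise, no drift, weak feedback, bounded initial densities supported away from the boundary, bounded controls, quadratic costs, and a smooth increasing terminal penalty. If the killing rate has slope $n$, the optimal gain is asymptotic to a positive constant times $n^{-\nu}\log n$. Here $\nu=\pi/\arccos(-\rho)\in(1,2)$, and $\rho$ is the largest correlation between two banks of the same type. The exponent does not depend on the contagion matrix. An explicit feedback rule attains the optimal gain to leading order, while deterministic policies gain at most $n^{-2+o(1)}$. The proof rests on an exact second-moment limit for the mass near the boundary in the presence of instantaneous contagion.

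**Keywords.** McKean–Vlasov control, default contagion, steep killing, common noise, Brownian motion in a wedge

**MSC codes.** 60H30, 60J65, 93E20, 91G40

## 1 Introduction

Zhang and Wang [1] study a banking system in which each bank defaults at a rate exponential in its distance to distress. Defaults push the survivors downward, and a regulator can pay to multiply the default rate by $e^{-\eta a}$. They describe the regulator's problem by an HJB equation on a space of measures. Separately, they connect the killed dynamics with absorption by letting the slope of the killing rate grow. This raises a question that neither part addresses: what is the regulator's instrument worth as the slope $n$ grows, and how should it be used?

A bounded control displaces the effective default boundary by $O(1/n)$. With quadratic costs, this suggests a gain of order $n^{-2}$. Under common noise that guess is wrong by a power of $n$. The number of banks near the boundary is very unevenly distributed in time, and a regulator who observes the common noise can act when it is large. The gain is therefore governed by its second moment, which is a two-bank quantity.

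We prove three results, for the driftless weak-feedback model of Assumption 1. First, we find the exact asymptotics of this second moment. Second, we show that the optimal gain is asymptotic to $C_*n^{-\nu}\log n$, identify $C_*$, and give an asymptotically optimal feedback in closed form for any number of populations. To leading order, only the types with the smallest idiosyncratic volatility receive support, whatever their place in the contagion matrix. Third, we show that deterministic policies capture a polynomially small fraction of the optimal gain.

The closest work on control is that of Hambly and Jettkant [2]. They control the drift of a killed contagion model and prove convergence to the absorbing model, without a rate. Rates for a different regularization are obtained in [3], without control or common noise. The closest boundary estimates are those of Bush et al. [4] and Ledger [5]. They bound the second moment of the boundary mass from above by representing two banks as a Brownian motion in a wedge, in a model without feedback. We take this representation from them. We obtain a limit, and we allow instantaneous contagion, under which the pair is no longer a Brownian motion.

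Section 2 sets up the model. Sections 3 and 4 state the results, Section 5 proves them, and Section 6 discusses their scope. Appendix A contains estimates for one and two banks without contagion.

**Related literature.** Contagion through hitting times is studied in [6, 7], and optimal bailouts in [8]. Our weak-feedback condition, and the contraction it provides, are the matrix form of those of Ledger and Søjmark [9].

Several tools come from other settings. Counting good scales along a Brownian boundary goes back to Krylov [10]. Mallein and Miłoś [11] study the almost sure survival exponent above a Brownian wall, whereas we need its moment exponents. We prove that these are differentiable using a convexity theorem of Chen [12], who applied it in a similar way to spin glasses. Our treatment of soft killing outside a quadrant follows the scheme of Denisov and Wachtel [13]. The same wedge exponent governs the coexistence of two branching populations in a random environment [14, 15].

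## 2 Model

### 2.1 Finite-type model with exponential killing

Let $W^0,\dots,W^K$ be independent Brownian motions, independent of the initial states $\xi^k$. Write $(\mathcal F_t)$ for the filtration of the common noise $W^0$. Let $\mathbb E_t$ denote expectation given $\mathcal F_t$, and let $\mathbb E^0,\mathbb P^0$ denote conditioning on the whole path of $W^0$.

Put $Z^k=\sigma_kW^k+\sigma_0W^0$ and $\lambda^{(n)}_k(x)=\lambda_{\mathrm{base},k}e^{-nx}$. On $[0,T]$ the system is

$$
\begin{aligned}
X^k_t&=\xi^k+Z^k_t-(\Gamma L_t)^k, & A^k_t&=\int_0^te^{-\eta_ka^k_s}\lambda_k^{(n)}(X^k_s)\,ds,\\
\mu^k_t(dx)&=\mathbb E^0[e^{-A^k_t};X^k_t\in dx], & L^k_t&=1-\mu^k_t(\mathbb R).
\end{aligned}\tag{1}
$$

This is the mean-field model of [1] with zero drift, risk boundaries at $0$, and the exponential intensity left uncapped. Replacing $e^{-A^k_t}$ by $\mathbf 1\{\min_{s\le t}X^k_s>0\}$ defines the absorbing system $(\mu^\infty,L^\infty)$. Both systems are well posed by Lemma 1.

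### 2.2 Control objective

A control is an $(\mathcal F_t)$-progressive process $a$ with values in $[0,\bar a]^K$. Its cost, and the optimal gain over inaction, are

$$
J_n(a)=\mathbb E\Big[\Phi(L_T)+\sum_k\frac{c_k}2\int_0^T(a^k_t)^2dt\Big],\qquad \mathcal G_n=J_n(0)-\inf_aJ_n(a).
$$

In the notation of [1], $c_k=\pi_kr_k$. The following assumption is in force throughout.

**Assumption 1.**

1. The constants $\sigma_0,\sigma_k,\eta_k,c_k,\lambda_{\mathrm{base},k},\bar a$ are positive.
2. Each $\xi^k$ has a density that is bounded by $m_k$ and supported in $[x_0,\infty)$, where $x_0>0$.
3. (Weak feedback.) The entries of $\Gamma$ are nonnegative, and $B=(m_k\Gamma_{kj})_{k,j}$ has spectral radius less than $1$.
4. $\Phi\in C^2([0,1]^K)$, and $\partial_k\Phi>0$ for every $k$.

## 3 Survival exponents and the boundary layer

Define

$$
\varsigma_k^2=\sigma_k^2+\sigma_0^2,\qquad \rho_k=\sigma_0^2/\varsigma_k^2,\qquad \nu_k=\frac{\pi}{\arccos(-\rho_k)}\in(1,2).
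$$

Let $\mathsf q_k(r)=\mathbb P^0(r+Z^k_u>0\text{ for all }u\le1)$.

**Proposition 1 (Moment exponents).** *For every $q>0$ the limit*

$$
\zeta_k(q)=\lim_{r\downarrow0}\frac{\log\mathbb E\,\mathsf q_k(r)^q}{\log r}
$$

*exists. The function $\zeta_k$ is concave and differentiable, with $\zeta_k(1)=1$ and $\zeta_k(2)=\nu_k$. Moreover, $\chi_k:=\zeta_k'(2)$ lies in $(0,\nu_k-1]$.*

With $K_0$ the modified Bessel function, we measure the mass near the boundary by

$$
P^k_t=\frac{4}{n\varsigma_k\sqrt{2\pi}}\int\lambda_k^{(n)}(x)\,K_0\Bigg(\frac{\sqrt{8\lambda_k^{(n)}(x)}}{n\varsigma_k}\Bigg)\mu^k_t(dx).\tag{2}
$$

In rescaled coordinates the weight in (2) is

$$
\psi_k(y)=\frac4{\varsigma_k\sqrt{2\pi}}\,e^{-y}K_0\big(\sqrt8\,e^{-y/2}/\varsigma_k\big).
$$

Fix a type and drop its index. Let $\mathbf Z=(Z^{(1)},Z^{(2)})$ be the noises of two banks of this type, with covariance matrix $\Sigma$. The map $\Sigma^{-1/2}$ sends the positive quadrant onto a wedge of opening $\pi/\nu$. Let $(r,\theta)$ be the polar coordinates of $\Sigma^{-1/2}x$, with $\theta$ measured from an edge. Set

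$$
\mathfrak h(x)=r^\nu\sin\nu\theta,\qquad \mathfrak m_u(x)=C_\Sigma\,u^{-1-\nu}\,\mathfrak h(x)\,e^{-r^2/2u},
$$

where $C_\Sigma$ is fixed by $\int\mathfrak h\,\mathfrak m_u=1$. Both functions are extended by zero outside the quadrant. For a continuous function $\Psi>0$ on $[0,1]^K$, define

$$
\mathfrak c_k=\lim_{S\to\infty}\int_{\mathbb R^2}\psi(y_1)\psi(y_2)\,\mathbb E\Big[\mathfrak h(y+\mathbf Z_S)\exp\Big(-\sum_{i=1}^2\int_0^Se^{-y_i-Z^{(i)}_u}du\Big)\Big]dy,
$$

$$
\Theta^k_t(\Psi)=\lim_{h\downarrow0}\mathbb E\Big[\Psi(L^\infty_{t-h})\,\big\langle\mathfrak m_h,(\mu^{k,\infty}_{t-h})^{\otimes2}\big\rangle\Big].
$$

The first constant depends only on $\sigma_k$ and $\sigma_0$. The second involves only the uncontrolled absorbing system.

**Theorem 1 (Second moment of the boundary mass).** *Under Assumption 1, both limits exist in $(0,\infty)$ for $t\in(0,T]$. For large $n$, we have $\mathbb E(P^k_t)^2\le Cn^{-\nu_k}$ uniformly in $t$ and in the control. For the zero control,*

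$$
n^{\nu_k}\,\mathbb E\big[\Psi(L_t)(P^k_t)^2\big]\longrightarrow\mathfrak c_k\,\Theta^k_t(\Psi).
$$

The proof shows that loss increments over a time $h$ are at most $h^{1/2+\alpha}$ with high probability. Contagion then perturbs the wedge computation by errors that are summable over dyadic scales.

## 4 Optimal control in the steep-killing limit

Let $\mathcal K$ be the set of types for which $\sigma_k$ is smallest. These types share the exponents $\nu_*=\min_k\nu_k$ and $\chi_*$.

**Theorem 2 (Optimal gain and asymptotically optimal feedback).** *Under Assumption 1,*

$$
\mathcal G_n\sim C_*\,n^{-\nu_*}\log n,\qquad C_*=\chi_*\sum_{k\in\mathcal K}\frac{\eta_k^2}{c_k}\,\mathfrak c_k\,\Theta^k_T\big((\partial_k\Phi)^2\big)\in(0,\infty).
$$

*The feedback*

$$
\hat a^k_t=\min\Big\{\bar a,\ \frac{\eta_k\,\partial_k\Phi(L_t)\,P^k_t}{c_k\sqrt{T-t}}\Big\}\tag{3}
$$

*defines a unique control, and $J_n(0)-J_n(\hat a)\sim\mathcal G_n$. For every $y>0$, its expenditure satisfies*

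$$
\sum_k\frac{c_k}2\,\mathbb E\int_0^{T-n^{-2y}}(\hat a^k_t)^2dt\sim\min\{y/\chi_*,1\}\,\mathcal G_n,
$$

*and the types outside $\mathcal K$ account for only $o(\mathcal G_n)$ of it.*

Rule (3) does not contain $\Gamma$. It weights each imminent default by the chance that the rescued bank would survive until $T$ on its own. The logarithm comes from integrating $1/(T-t)$. The second moment of $P^k_t$ is carried by values near $n^{-\chi_k}$, so the control saturates when $T-t$ is about $n^{-2\chi_k}$. This accounts for the factor $\chi_*$.

**Proposition 2 (Deterministic policies).** *Under Assumption 1, for every $\delta>0$ there is $C_\delta$ such that $J_n(0)-J_n(a)\le C_\delta n^{-2+\delta}$ for all deterministic controls $a$.*

For example, if all $\sigma_k$ equal $\sigma_0$, the optimal gain has order $n^{-3/2}\log n$. It exceeds every deterministic gain by a factor of at least $n^{1/2-o(1)}$.

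## 5 Proofs of the main analytical results

### 5.1 Well-posedness and a priori estimates

Take $n$ large, and put

$$
\varepsilon=1/n,\qquad \ell=\log n,\qquad \varepsilon'=\varepsilon\ell^2,\qquad f=\Gamma L.
$$

We call $f$ the push. Add the constant $\varepsilon\log(n^2/\lambda_{\mathrm{base},k})$ to $\xi^k$. This constant is positive and tends to $0$, and every intensity becomes

$$
\lambda(x)=\varepsilon^{-2}e^{-x/\varepsilon}.
$$

Constants and $o(\cdot)$ terms may depend on the model and on auxiliary exponents, but they are uniform in time and in the control. A quantity is $O(h^\infty)$ if each of its $L^q$ norms is $O(h^M)$ for every $M$. Negative times are read as $0$. We drop the type index when it is fixed. Weak feedback is used through the implication

$$
x,y\in\mathbb R_+^K,\quad x\le y+Bx\quad\Longrightarrow\quad|x|\le C|y|.\tag{4}
$$

**Lemma 1 (Well-posedness and absorbing limit).** *System (1), the absorbing system, and the closed loop (3) have unique solutions. If $L^\circ$ is the uncontrolled loss, then $\Delta:=L^\circ-L$ satisfies $0\le\Delta^k\le C\varepsilon$. Along any sequence of controls with $\varepsilon\to0$, almost surely $L\to L^\infty$ uniformly, and $\mu_{t_\varepsilon}\to\mu^\infty_t$ weakly whenever $t_\varepsilon\to t$.*

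*Proof.* For a bounded path $z$, set

$$
F^k_t(z)=1-\mathbb E^0\exp\Big(-\int_0^t\lambda(\xi^k+Z^k_s-z_s)\,ds\Big).
$$

This map is increasing in $z$. It is also $m_k$-Lipschitz in the supremum norm, because the survival weight is a nondecreasing $[0,1]$-valued function of $\xi^k$. System (1) reads $L^k=F^k((\Gamma L)^k-\varepsilon\eta_ka^k)$. Monotone Picard iteration and (4) give existence, uniqueness, adaptedness, and the bounds on $\Delta$. The same argument applies to the absorbing map on continuous paths.

Suppose continuous paths converge uniformly to a path whose minimum on $[0,t]$ is nonzero. Their survival weights at times $t_\varepsilon\to t$ then converge to the indicator that this minimum is positive. Since $\xi$ has a density, it follows that $F(\Gamma L^\infty)\to L^\infty$ uniformly. Then (4) gives $L\to L^\infty$, and the same observation gives convergence of the measures.

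For fixed $n$ and a fixed path of $W^0$, the intensity along $X$ has an $\mathbb E^0$-integrable bound that is uniform in time and in the control. Gronwall's lemma bounds the difference between the values of $(L_t,P_t)$ under two controls by $C(n,W^0)\int_0^t|a_s-a'_s|\,ds$. Picard iteration therefore solves (3) uniquely on every $[0,T']$ with $T'<T$. ∎

Fix $t$, and put $\hat Z_u=Z_{t-u}-Z_t$, $\hat f_u=f_t-f_{t-u}\ge0$, and $\hat X_u=x+\hat Z_u+\hat f_u$. Translating the starting point shows that $\mu_t$ has a density $p_t\le m$ satisfying

$$
p_t(x)=\mathbb E^0\Big[p_s(\hat X_{t-s})\exp\Big(-\int_0^{t-s}e^{-\eta a_{t-u}}\lambda(\hat X_u)\,du\Big)\Big],\qquad s\le t.\tag{5}
$$

Write

$$
\bar p_t(r)=\operatorname*{ess\,sup}_{x\le r}p_t(x),\qquad P_t[g]=\int g(y)\,p_t(\varepsilon y)\,dy,\qquad \phi(y)=e^{-|y|/4}.
$$

Then (2) is $P_t[\psi]$. The standard asymptotics of $K_0$ give $\psi+|\psi'|\le C\phi$.

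**Lemma 2 (Pathwise modulus).** *For $s\le t$,*

$$
|L_t-L_s|\le C\Big(\operatorname{osc}_{[s-\varepsilon^2,t]}W^0+\sqrt{t-s}+\varepsilon\ell\Big).
$$

*Proof.* We have $\dot L^k=e^{-\eta_ka^k}\langle\lambda,\mu^k\rangle$ and $L^k\le1$. If $s\ge\varepsilon^2$, some $s'\in[s-\varepsilon^2,s]$ therefore satisfies $\sum_k\langle\lambda,\mu^k_{s'}\rangle\le C\varepsilon^{-2}$. Hence $\mu^k_{s'}(-\infty,-\varepsilon\ell]\le C\varepsilon$. If $s<\varepsilon^2$, the last bound holds with $s'=0$.

A bank that stays above $3\varepsilon\ell$ accumulates hazard at most $T\varepsilon$. Thus

$$
L^k_t-L^k_{s'}\le C\varepsilon+m_k\big(f^k_t-f^k_{s'}+\mathbb E^0\operatorname{osc}_{[s',t]}Z^k+4\varepsilon\ell\big).
$$

Apply (4). ∎

Outside an event of probability $O(\varepsilon^\infty)$, each Brownian motion oscillates by at most $\varepsilon\ell^{3/4}$ on every interval of length $\varepsilon^2$. By Lemma 2, $X$ then oscillates by at most $\varepsilon'$ on such intervals. This gives the following comparison with absorption.

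> **(S)** Outside that event, the survival weight over an interval of length at least $\varepsilon^2$ is $1-O(\varepsilon^\infty)$ if the path stays above $\varepsilon'$. It is $O(\varepsilon^\infty)$ if the path visits $(-\infty,-2\varepsilon']$.

In particular, $\mu_t(-\infty,-2\varepsilon']=O(\varepsilon^\infty)$. Also, for $t\ge\varepsilon^2$, (5) gives

$$
\bar p_t(r)\le m\,\mathbb P^0\big(r+2\varepsilon'+\hat Z_u+\hat f_u>0\text{ for all }u\le t\big)+O(\varepsilon^\infty).\tag{6}
$$

Fix a small constant $\bar h$. For $\varepsilon^2\le h\le\bar h$, let

$$
w_h=\sqrt h\log(1/h),\qquad R_h=\sqrt h\log^3(1/h)\ge8\varepsilon'.
$$

Call $[s,s+h]$ *calm* if $\operatorname{osc}_{[s-\varepsilon^2,s+h]}W^0\le10w_h$. This fails with probability $O(h^\infty)$. On a calm interval, $X^k$ oscillates by at most $R_h/4$, unless $W^k$ oscillates by more than $w_h$. Consequently, on a calm interval,

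$$
L^k_{s+h}-L^k_s\le\mu^k_s(-\infty,-2\varepsilon']+2R_h\,\bar p^k_s(R_h)+Ch,\tag{7}
$$

$$
\bar p^k_{s+h}(R_h)\le\bar p^k_s(2R_h)+h.\tag{8}
$$

### 5.2 Boundary decay and moment exponents

**Lemma 3 (The push is smaller than the noise).** *For every $M$ there is $\alpha>0$ such that, for $\varepsilon^2\le h\le\bar h$,*

$$
\mathbb P\Big(\max_k\bar p^k_t(2R_h)>h^\alpha/2\Big)+\mathbb P\big(|L_t-L_{t-h}|>h^{1/2+\alpha}\big)\le Ch^M.
$$

*Proof.* By (7), it suffices to find, for each $M$, an $\alpha>0$ such that $\mathbb P(\bar p_t(r)>r^\alpha)\le Cr^M$ for all small $r\ge\varepsilon$. For any fixed $\delta>0$, (5) and Lemma 2 give

$$
\bar p_t(r)\le m\,\mathbb P^0(r+\hat Z_t+f_t\ge x_0)=O(r^\infty),\qquad t\le r^\delta.\tag{9}
$$

We may therefore assume $t>\sqrt r$. Put $u_j=4^jr$, and take $N\asymp\log(1/r)$ maximal with $u_{N+1}\le\sqrt r$. For $1\le j\le N$, let

$$
\Xi_j=u_j^{-1/2}\operatorname{osc}_{[t-u_{j+1},t]}W^0.
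$$

Splitting at the times $t-u_i$ bounds $\sum_j\Xi_j$ by a constant times a sum of $N+1$ independent copies of $\operatorname{osc}_{[0,1]}W^0$. Hence $\mathbb Ee^{\sum_j\Xi_j}\le e^{CN}$. For $D$ large, the set $I=\{j:\Xi_j\le D\}$ thus has at least $N/2$ elements, except with probability $Cr^M$.

Now fix $W^0$. By Lemma 2, the event in (6) forces

$$
\gamma_j:=u_j^{-1/2}(W^k_{t-u_j}-W^k_t)\ge-D',\qquad j\in I,
$$

with $D'$ depending on $D$. The covariance matrix $(2^{-|i-j|})$ of the $\gamma_j$ has norm at most $3$. So $\sum_{j\in I}(\gamma_j+D')^-$ is a $\sqrt{3|I|}$-Lipschitz function of a standard Gaussian vector, and its mean is $c|I|$ with $c>0$. By Gaussian concentration, it vanishes with probability at most $e^{-c^2|I|/6}$. This is at most a positive power of $r$. ∎

**Proof of Proposition 1.** For $r,r'\le1$, a path started at $rr'$ survives to time $1$ if three things happen: it survives to time $r'^2$, it has $Z_{r'^2}\ge r'$, and its subsequent increments stay above $-r'$ for one unit of time. The first two events are increasing, and the third depends only on later increments. Apply the Harris inequality first to $W^k$ and then to $W^0$. With Brownian scaling, this gives

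$$
\mathbb E\,\mathsf q(rr')^q\ge c_q\,\mathbb E\,\mathsf q(r)^q\;\mathbb E\,\mathsf q(r')^q,\qquad c_q>0.
$$

Fekete's lemma gives the limit, and Hölder's inequality gives concavity. The reflection principle gives $\zeta(1)=1$, and Lemma A.2 gives $\zeta(2)=\nu$.

We use the following result [12, Theorem 1]. If $F$ is convex on $\mathbb R^d$, $\gamma$ is standard Gaussian, and $\mathbb Ee^{\beta F(\gamma)}<\infty$ for all $\beta>0$, then $\beta\mapsto\beta^{-1}\log\mathbb Ee^{\beta F(\gamma)}$ is convex on $\mathbb R$. On $\beta<0$, the conclusion extends to every finite convex $F\ge0$, by approximation from below with Lipschitz convex functions.

Impose survival only at the times $j2^{-N}$. By Prékopa's theorem, minus the logarithm of the resulting conditional probability is a convex function of the increments of $W^0$. Letting $N\to\infty$ and then $r\to0$ shows that $\zeta(q)/q$ is convex. Hence $\zeta'(q-)\le\zeta'(q+)$, and concavity forces equality.

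Finally, the proof of Lemma 3 with zero push gives $\mathbb P(\mathsf q(r)>r^\alpha)\le Cr^3$ for some $\alpha\in(0,1)$. Thus $\zeta(3/\alpha)\ge3>\zeta(2)$. Concavity now yields $0<\zeta'(2)\le\zeta(2)-\zeta(1)$. ∎

**Lemma 4 (Moment bounds).** *Let $\Lambda_t=\varepsilon\langle\lambda,\mu_t\rangle$. For $q,\delta>0$ and $\varepsilon\le r\le1$,*

$$
\mathbb E\,\bar p_t(r)^q\le Cr^{\zeta(q)-\delta},\qquad \mathbb E\,P_t[\phi]^q+\mathbb E\,\Lambda_t^q\le C\varepsilon^{\zeta(q)-\delta}.
$$

*Proof.* Let $\delta'>0$ be small and $u_0=r^{2\delta'}$. By (9), we may assume $t\ge u_0$. Apply Lemma 3 at dyadic scales, with $M$ large. Outside an event of probability $Cr^{\zeta(q)}$,

$$
\hat f_u\le Cu^{1/2+\alpha}+\varepsilon'\qquad\text{for all }u\le u_0.
$$

Insert this deterministic bound in (6). The function $u^{1/2+\alpha}$ lies in the Cameron–Martin space, so a shift of the reversed common noise removes it. Hölder's inequality and $\mathsf q\le1$ give

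$$
\mathbb E\,\bar p_t(r)^q\le C\Big(\mathbb E\,\mathsf q\big((r+3\varepsilon')/\sqrt{u_0}\big)^q\Big)^{1-\delta'}+Cr^{\zeta(q)}.
$$

This proves the first bound. The bound for $P_t[\phi]$ follows from $P_t[\phi]\le C\bar p_t(\varepsilon')+O(\varepsilon^\infty)$.

Let $O=\varepsilon^{-1}\operatorname{osc}_{[t-\varepsilon^2,t]}X$. By Lemma 3, the push on this interval is at most $C\varepsilon$ except with probability $O(\varepsilon^\infty)$. Using Lemma 2 on the exceptional event, we see that all exponential moments of $O$ are bounded. For $t\ge\varepsilon^2$,

$$
\Lambda_t\le\int p_{t-\varepsilon^2}(\varepsilon y)\,\mathbb E^0\big[e^{O-y}\exp(-e^{-\eta\bar a-O-y})\big]dy\le C\big(\bar p_{t-\varepsilon^2}(\varepsilon')+e^{-\ell^2}\big)\,\mathbb E^0e^{2O}.
$$

Hölder's inequality gives the claim. For $t<\varepsilon^2$, use $\Lambda_t\le\varepsilon^{-1}e^{-x_0/\varepsilon}\,\mathbb E^0e^O$. ∎

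### 5.3 The second moment

Let $\alpha_0\le1/10$ be an exponent supplied by Lemma 3 for $M=100$. Fix a type, a function $g\in\{\psi,\phi\}$, and $0<\delta\le\alpha_0/10$. Put

$$
h_\varepsilon=\varepsilon^{2-\delta},\qquad \kappa=\delta/72,\qquad b_t=\bar p_{t-h_\varepsilon}(R_{h_\varepsilon}),\qquad \langle a\rangle_t=\frac1{h_\varepsilon}\int_{t-h_\varepsilon}^ta_s\,ds.
$$

Restart from $\mu_{t-h_\varepsilon}$, switch off the push, and run until time $t$ with the constant control $0$ or $\bar a$. Denote the resulting values of $P_t[g]$ by $P^-_t$ and $P^+_t$, respectively.

**Theorem (Detailed form of Theorem 1).**

*(i) There is $\mathsf r_t\ge0$ with $\|\mathsf r_t\|_2\le C\varepsilon^{\nu/2+\alpha_0}$ such that*

$$
P^-_t-\mathsf r_t\le P_t[g]\le\min\big\{P^+_t,\ P^-_t+\varepsilon^{-2\delta}b_t\langle a\rangle_t\big\}+\mathsf r_t.
$$

*(ii) For $2h_\varepsilon\le h\le\bar h$ and $E\in\mathcal F_{t-h}$,*

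$$
\mathbb E[(P^+_t)^2;E]\le C\varepsilon^\nu h^{-1}\mathbb P(E)^{\kappa/2},\qquad \mathbb E\big[(P^+_t)^2;[t-h,t]\text{ is not calm}\big]\le C\varepsilon^\nu h^3.
$$

*(iii) For $g=\psi$ and $t_0\in(0,T]$, uniformly in the control,*

$$
\varepsilon^{-\nu}\,\mathbb E[\Psi(L_t)(P^-_t)^2]\to\mathfrak c\,\Theta_{t_0}(\Psi)\in(0,\infty)\qquad\text{as }(\varepsilon,t)\to(0,t_0).
$$

Theorem 1 follows from (i), from (ii) with $h=\bar h$, from (iii), and from Lemma A.3.

*Proof.* If $t<2h_\varepsilon$, then $P_t[g]$ and $P^\pm_t$ are $O(\varepsilon^\infty)$ by (9). Assume $t\ge2h_\varepsilon$.

**Step 1: the last interval.** Let $\tilde P_t\in[P^-_t,P^+_t]$ be obtained by switching off the push but keeping the control $a$. In all these quantities, starting points with $|x|>R_{h_\varepsilon}$ contribute $O(\varepsilon^\infty)$.

Except with probability $Ch_\varepsilon^{100}$, the push on $[t-h_\varepsilon,t]$ is at most $C\varepsilon^{1+3\alpha_0/2}$. It then changes both the logarithm of the hazard and the argument of $g$ by at most $C\varepsilon^{3\alpha_0/2}$. On this event,

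$$
|P_t[g]-\tilde P_t|\le C\varepsilon^{3\alpha_0/2}(R_{h_\varepsilon}/\varepsilon)\,b_t+O(\varepsilon^\infty).
$$

Here $R_{h_\varepsilon}/\varepsilon=\varepsilon^{-\delta/2+o(1)}$, and $\|b_t\|_2\le C\varepsilon^{\nu/2-\delta}$ by Lemma 4.

Next let $Y$ be a path without push. Let $\tilde A$ and $A^-$ be its hazards on this interval under the controls $a$ and $0$. Outside the exceptional event of (S), we have $\tilde A\ge c\varepsilon^2e^{-C\ell^{3/4}}\lambda(Y_u)$ for every $u$ in the interval. Therefore

$$
e^{-\tilde A}-e^{-A^-}\le\eta\int a_u\,\lambda(Y_u)e^{-\tilde A}\,du\le C\varepsilon^{-\delta}e^{C\ell^{3/4}}\langle a\rangle_t.
$$

Integrating over starting points proves (i).

**Step 2: passage to the wedge kernel.** Define $\mathcal N_t(h)=\langle\mathfrak m_h,\mu_{t-h}^{\otimes2}\rangle$. Since the density is bounded, $\mathcal N_t(h)\le Ch^{-\nu/2}$. Write the square of $P_t^\pm$ using two conditionally independent banks. With $S=\varepsilon^{-\delta}$ and $\Pi_S$ as in Lemma A.3,

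$$
\mathbb E_{t-h_\varepsilon}(P^\pm_t)^2=\int p_{t-h_\varepsilon}(\varepsilon y_1)\,p_{t-h_\varepsilon}(\varepsilon y_2)\,\Pi_S(y)\,dy.
$$

Both $\Pi_S$ and $\mathfrak m_S$ have mass $O(\varepsilon^\infty)$ outside $\{y_1,y_2\le R_{h_\varepsilon}/\varepsilon\}$. Lemma A.3 and scaling give constants $\mathfrak c^\pm$ such that

$$
\big|\varepsilon^{-\nu}\mathbb E_{t-h_\varepsilon}(P^\pm_t)^2-\mathfrak c^\pm\mathcal N_t(h_\varepsilon)\big|\le Ch_\varepsilon^{4\kappa-\nu/2}\,b_t^2+O(\varepsilon^\infty).\tag{10}
$$

For $g=\psi$, we have $\mathfrak c^-=\mathfrak c$.

**Step 3: summation over scales.** Let $h_\varepsilon\le h$ and $\sqrt2h\le h'\le\min\{2h,t,\bar h\}$. Express $\mathcal N_t(h)$ through two banks started from $\mu_{t-h'}$. If we remove their push and replace killing by absorption at $0$, the conditional expectation given $\mathcal F_{t-h'}$ becomes exactly $\mathcal N_t(h')$, by Lemma A.2.

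To estimate the change, note that

$$
\|\mathfrak m_h\|_\infty\le Ch^{-1-\nu/2},\qquad \operatorname{Lip}\mathfrak m_h\le Ch^{-3/2-\nu/2}.
$$

Outside an event of probability $Ch^{100}$, the following three statements hold.

- The push is at most $Ch^{1/2+\alpha_0}$.
- Starting points outside $[-R_h,R_h]^2$ contribute $O(h^\infty)$.
- By (S), each survival weight is within $O(\varepsilon^\infty)$ of its absorbing counterpart, unless the starting point lies in an interval, determined by the noises, of length $3\varepsilon'+Ch^{1/2+\alpha_0}\le Ch^{1/2+\delta/5}$.

Integrating over starting points, and absorbing logarithms into the power of $h$, gives

$$
|\mathbb E_{t-h'}\mathcal N_t(h)-\mathcal N_t(h')|\le Ch^{4\kappa-\nu/2}\,\bar p_{t-h'}(R_h)^2+\mathsf e,\qquad\|\mathsf e\|_2\le Ch.\tag{11}
$$

Lemma 4 gives $\|\bar p_s(R_h)^2\|_{1+\kappa}\le Ch^{\nu/2-2\kappa}$. We can therefore sum (10) and (11) along a geometric sequence of scales:

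$$
\big\|\varepsilon^{-\nu}\mathbb E_{t-h}(P^\pm_t)^2-\mathfrak c^\pm\mathcal N_t(h)\big\|_{1+\kappa}\le Ch^\kappa,\qquad 2h_\varepsilon\le h\le t\wedge\bar h.\tag{12}
$$

For $h\le t$, Hölder's inequality gives the first bound in (ii). For $h>t$, the event $E$ is trivial. In that case use (12) with $h=t$, together with $\mathcal N_t(t)\le C$, which follows from the support assumption.

If $[t-h,t]$ is not calm, there are two possibilities. Either $\operatorname{osc}_{[t-4h_\varepsilon,t]}W^0>w_{h_\varepsilon}$, which has probability $O(\varepsilon^\infty)$. Or $\operatorname{osc}_{[t-2u,t-u]}W^0>w_u$ for some $u=2^{-j}h\ge2h_\varepsilon$. Each event of the latter kind belongs to $\mathcal F_{t-u}$ and has probability $O(u^\infty)$. Summing the first bound over these events gives the second.

**Step 4: the limit.** By (ii) and Lemma 2, replacing $\Psi(L_t)$ by $\Psi(L_{t-h})$ in (iii) causes an error that tends to $0$ with $h$, uniformly for small $\varepsilon$. By (12) and Lemma 1, every limit point in (iii) is thus within $o_h(1)$ of

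$$
\mathfrak c\,\mathbb E\big[\Psi(L^\infty_{t_0-h})\langle\mathfrak m_h,(\mu^\infty_{t_0-h})^{\otimes2}\rangle\big].
$$

Since $\mathfrak c>0$, the limit $\Theta_{t_0}(\Psi)$ exists and is finite, and the convergence in (iii) follows.

For positivity, let $\underline p$ be the essential infimum of $p^\infty_{t_0/2}$ on $[1,2+\sum_j\Gamma_{kj}]$. A Brownian bridge with endpoints above a continuous barrier stays above it with positive probability, and this probability increases with the endpoint. Hence $\underline p>0$ almost surely. Apply the absorbing version of (5) between $t_0/2$ and $t_0-h$, using $0\le\hat f\le\sum_j\Gamma_{kj}$. Independence of increments and Lemma A.2 give

$$
\mathbb E\big\langle\mathfrak m_h,(\mu^\infty_{t_0-h})^{\otimes2}\big\rangle\ge\mathbb E[\underline p^2]\int_{[1,2]^2}\mathfrak m_{t_0/2}>0
$$

for all $h<t_0/2$. ∎

### 5.4 The response to an intervention

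Let $\|\cdot\|$ denote the norm of $L^2([0,T-\varepsilon^2]\times\Omega)$, and put

$$
Y^k_s=\frac{\partial_k\Phi(L_s)\,P^k_s}{\sqrt{T-s}}.
$$

**Proposition 3 (Response formula).** *For every control there are processes $\mathcal R^k$ with $\|\mathcal R^k\|^2=o(\varepsilon^{\nu_k}\ell)$ such that, for every $\delta>0$,*

$$
\mathbb E[\Phi(L^\circ_T)-\Phi(L_T)]=\sum_k\mathbb E\int_0^{T-\varepsilon^2}(1-e^{-\eta_ka^k_s})(Y^k_s+\mathcal R^k_s)\,ds+O(\varepsilon^{2-\delta}).
$$

*Proof.* **Step 1: an exact Volterra equation.** For $s\le t$, let

$$
d^k_s(t)=\int\lambda(x)\,\mathbb E^0\exp\Big(-\int_s^t\lambda(x+X^k_u-X^k_s)\,du\Big)\,\mu^k_s(dx).
$$

For $\theta\in[0,1]$, let $X^\theta=X-\theta\Gamma\Delta$ and $A^\theta_t=\int_0^t\lambda(X^\theta_u)\,du$, componentwise. Let $\mathsf k(u,t)$ be the diagonal matrix with entries

$$
\mathsf k^j(u,t)=\varepsilon^{-1}\int_0^1\mathbb E^0\big[\lambda(X^{j,\theta}_u)e^{-A^{j,\theta}_t}\big]d\theta.
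$$

Split $\Delta$ as $[F(f)-F(f-\varepsilon\eta a)]+[F(f+\Gamma\Delta)-F(f)]$. Apply Duhamel's formula to the first bracket, and differentiate in $\theta$ in the second. This gives

$$
\Delta_t=\sum_k\mathbf e_k\int_0^t(1-e^{-\eta_ka^k_s})\,d^k_s(t)\,ds+\int_0^t\mathsf k(u,t)\Gamma\Delta_u\,du.
$$

We use the identity

$$
\varepsilon^{-1}\int_{\mathbb R}I_1e^{-x/\varepsilon}\exp(-I_2e^{-x/\varepsilon})\,dx=I_1/I_2.\tag{13}
$$

Applied to the initial state, it shows that $\int_0^t\mathsf k^j(u,t)\,du\le m_j$. Hence the equation

$$
D(t)=d^k_s(t)\,\mathbf e_k+\int_s^t\mathsf k(u,t)\Gamma D(u)\,du,\qquad t\ge s,
$$

has a unique bounded solution $D=D^k_s$, which is nonnegative and adapted. By uniqueness,

$$
\Delta_T=\sum_k\int_0^T(1-e^{-\eta_ka^k_s})D^k_s(T)\,ds.
$$

Both $d^k_s(t)$ and $\mathsf k(u,t)$ decrease in $t$. Thus $D(t)\le D(t')+B\sup_{[t',t]}D$, and (4) yields

$$
|D(t)|\le C|D(t')|,\qquad s\le t'\le t.\tag{14}
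$$

Put $\bar\nabla=\int_0^1\nabla\Phi(L_T+\theta\Delta_T)\,d\theta$, and define

$$
\mathcal R^k_s=\mathbb E_s[\bar\nabla\cdot D^k_s(T)]-Y^k_s.
$$

By (14), $|D^k_s(T)|\le C\Lambda^k_s/\varepsilon$. By Lemma 4, times $s>T-\varepsilon^2$ therefore contribute $O(\varepsilon^{2-\delta})$. It remains to bound $\mathcal R^k$.

**Step 2: stopping on dyadic blocks.** Fix $k$ and $s\le T-\varepsilon^2$. Write $d=d^k_s$ and

$$
Q=P^k_s[\phi]+\varepsilon^{\alpha_0}\Lambda^k_s.
$$

Choose $u_0\in[\varepsilon^2,2\varepsilon^2)$ and $N\ge1$ with $2^{N-1}u_0=T-s$. Set $u_i=2^iu_0$, $t_0=s$, and $t_{i+1}=s+u_i$, so that $t_N=T$.

Let $\mathcal E\in\mathcal F_s$ be the event that $\operatorname{osc}_{[s-\varepsilon^2,s]}W^0\le w_{u_0}$ and that, for every type $j$,

$$
\mu^j_s(-\infty,-2\varepsilon']\le\varepsilon^2,\qquad\bar p^j_s(R_{u_0})\le u_0^{\alpha_0}.
$$

Then $\mathbb P(\mathcal E^c)\le C\varepsilon^{100}$. Since $|\mathcal R^k_s|\le C(1+\Lambda^k_s)/\varepsilon$, the event $\mathcal E^c$ contributes $O(\varepsilon^{40})$ to $\|\mathcal R^k\|^2$. We work on $\mathcal E$ from now on.

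Fix $\alpha\in(0,\alpha_0]$. Let $h_*$ be the least $u_i$ such that $u_i\ge\bar h$ or $\max_j\bar p^j_s(R_{u_i})>u_i^\alpha$. Let $\iota$ be the least $i$ such that

$$
i=N,\qquad\text{or}\qquad u_i=h_*,\qquad\text{or}\qquad\operatorname{osc}_{[t_i,t_{i+1}]}W^0>w_{u_i}.
$$

Then $\{\iota\ge i\}\in\mathcal F_{t_i}$, and $[s,t_{i+1}]$ is calm on $\{\iota>i\}$.

We claim that on $\{\iota>i\}$, for $i<j\le N$ and every type,

$$
\int_{t_i}^{t_{i+1}}\mathsf k(u,t_j)\,du\le\bar p_s(R_{u_i})\,\varrho_{ij}+Cu_i,\qquad \varrho_{ij}=\mathbb E^0\frac{\int_{t_i}^{t_{i+1}}e^{-Z_u/\varepsilon}du}{\int_{t_i}^{t_j}e^{-Z_u/\varepsilon}du}.\tag{15}
$$

Indeed, $A^\theta_s\ge A_s$, so the left side is at most

$$
\varepsilon^{-1}\int_0^1\!\!\int p_s(x)\,\mathbb E^0\Big[(A^\theta_{t_{i+1}}-A^\theta_{t_i})\,e^{-(A^\theta_{t_j}-A^\theta_{t_i})}\,\Big|\,X_s=x\Big]dx\,d\theta.
$$

Without the factor $p_s$, (13) turns the integral in $x$ into the ratio of the two hazard increments. The push $\Gamma((1-\theta)L+\theta L^\circ)$ is nondecreasing, so deleting it increases this ratio. This handles $x\le R_{u_i}$.

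For $x>R_{u_i}$, the path $X^\theta$ stays above $x/2$ until $t_{i+1}$, unless its idiosyncratic noise oscillates by more than $w_{u_i}$. The first case contributes at most $Cu_i\varepsilon^{-2}e^{-R_{u_i}/2\varepsilon}\le Cu_i$. The second contributes $O(u_i^\infty)$, by (13). This proves (15).

The variable $\varrho_{ij}$ is independent of $\mathcal F_{t_i}$. By Lemma A.1, $\mathbb E\varrho_{ij}\le C\sqrt{u_i/u_j}$.

**Step 3: amplification by contagion.** Removing the push increases survival. With $v$ as in Lemma A.1 and $t-s\ge\varepsilon^2$,

$$
\mathbb E_s\,d(t)\le\varepsilon^{-1}\int e^{-y}\,v\Big(\frac{t-s}{\varepsilon^2},y\Big)\,p_s(\varepsilon y)\,dy\le\frac{CP_s[\phi]}{\sqrt{t-s}}.\tag{16}
$$

Let $y_j=\sqrt{u_j}\,\mathbb E_s[|D(t_j)|;\iota\ge j]$, so that $y_0\le2\Lambda_s$. By (14) and (15), for $j\ge1$,

$$
\sqrt{u_j}\;\mathbb E_s\big[|D(t_j)-d(t_j)\mathbf e_k|;\iota\ge j\big]\le C\varepsilon^{\alpha_0}Q+C\sum_{1\le i<j}u_i^\alpha y_i.
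$$

Since $\sum_{i<N}u_i^\alpha\le C$, the discrete Gronwall inequality and (16) give $y_j\le CQ$ for $j\ge1$. Taking $j=N$ in the last display then gives

$$
\mathbb E_s\big[|D(T)-d(T)\mathbf e_k|;\iota=N\big]\le CQ\,(T-s)^{(\alpha-1)/2}.\tag{17}
$$

On $\{\iota=i<N\}$, use (14) with $t'=t_i$. The oscillation condition on block $i$ is independent of $\mathcal F_{t_i}$ and has probability $O(u_i^\infty)$. Hence

$$
\mathbb E_s[|D(T)|;\iota<N]\le C\sum_{i<N}u_i^{-1/2}y_i\big(u_i^2+\mathbf 1_{\{u_i=h_*\}}\big)\le CQ/h_*.\tag{18}
$$

**Step 4: the direct term.** On $\{\iota=N\}$, (7) gives

$$
|L_{t_{i+1}}-L_s|+|f_{t_{i+1}}-f_s|\le z_i:=Cu_i^{(1+\alpha)/2},\qquad i<N.
$$

In particular, $|\bar\nabla-\nabla\Phi(L_s)|\le C\sqrt{T-s}$ there.

Define $\tilde d$ like $d$, but replace the push by deterministic jumps $z_i$ at the times $t_i$. Then $d(T)\ge\tilde d(T)$ on $\{\iota=N\}$. The function $\tilde d$ is decreasing and satisfies (16), so (18) also holds with $\tilde d$ in place of $|D|$.

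Remove the jumps with $i\ge1$ one at a time, starting from the last. By the Markov property, (16), and the Lipschitz bound in Lemma A.1, removing jump $i$ changes $\mathbb E_s\tilde d(T)$ by at most

$$
CP_s[\phi]\,u_i^{-1/2}\,z_i\,(T-s)^{-1/2}.
$$

The remaining jump shifts the space argument of $v$ by $z_0/\varepsilon\le C\varepsilon^\alpha$. Combine this lower bound with (16)–(18) and Lemma A.1. On $\mathcal E$ we obtain

$$
|\mathcal R^k_s|\le CQ\left(\frac{(T-s)^{\alpha/2}+\varpi\big((T-s)/\varepsilon^2\big)}{\sqrt{T-s}}+\frac1{h_*}\right),\tag{19}
$$

where $\varpi$ is bounded and tends to $0$ at infinity.

**Step 5: integration.** It suffices to choose $\alpha$ so that

$$
\mathbb E[Q^2h_*^{-2}]\le C\varepsilon^\nu.\tag{20}
$$

Indeed, $h_*\le1$, so (19) then gives $\|\mathcal R^k\|^2=o(\varepsilon^\nu\ell)$.

Use Section 5.3 with $g=\phi$ and $\delta=\alpha_0/10$, which fixes $\kappa$. Take $\alpha$ from Lemma 3 with $M=\max\{100/\alpha_0,\,8/\kappa\}$. The event $\{h_*<\varepsilon^{\alpha_0/2}\}$ has probability at most $C\varepsilon^{50}$. It can be discarded, because $h_*\ge\varepsilon^2$ and $\|Q\|_4\le C$.

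By (i), $Q\le P^+_s+\mathsf r_s+\varepsilon^{\alpha_0}\Lambda_s$. The last two terms have $L^2$ norm at most $C\varepsilon^{(\nu+\alpha_0)/2}$, so they contribute at most $C\varepsilon^\nu$ on $\{h_*\ge\varepsilon^{\alpha_0/2}\}$.

Finally, let $\varepsilon^{\alpha_0/2}\le h<\bar h$. By (8), the event $\{h_*=h\}$ implies that $[s-h,s]$ is not calm or that $\max_j\bar p^j_{s-h}(2R_h)>h^\alpha/2$. Part (ii) gives

$$
\mathbb E[(P^+_s)^2;h_*=h]\le C\varepsilon^\nu h^3.
$$

Multiply by $h^{-2}$ and sum over the dyadic values of $h$. The event $\{h_*\ge\bar h\}$ contributes at most $C\varepsilon^\nu$ by (ii). This proves (20). ∎

### 5.5 Optimization

**Proof of Theorem 2.** Put $\mathcal V=\varepsilon^{\nu_*}\ell$. Theorem 1 gives $\|Y^k\|^2\le C\varepsilon^{\nu_k}\ell$ under every control. By Proposition 3,

$$
J_n(0)-J_n(a)\le C\sqrt{\mathcal V}\,\|a\|-c\|a\|^2+o(\mathcal V).
$$

So we need only consider controls with $\|a\|^2\le C\mathcal V$. This class also contains $\hat a$, since $\hat a^k\le\eta_kY^k/c_k$. On this class, Proposition 3 becomes

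$$
J_n(0)-J_n(a)=\sum_k\mathbb E\int_0^{T-\varepsilon^2}\Big[(1-e^{-\eta_ka^k_s})Y^k_s-\frac{c_k}2(a^k_s)^2\Big]ds+o(\mathcal V).\tag{21}
$$

Call the integrand $H^k$. For every control, $H^k\le\min\{\eta_k^2(Y^k)^2/2c_k,\ Y^k\}$. Under $\hat a$, for $q\in[2,3]$,

$$
\Big|H^k-\frac{\eta_k^2}{2c_k}(Y^k)^2\Big|\le C(Y^k)^q,\qquad |H^k|\le C\min\{Y^k,(Y^k)^2\}.\tag{22}
$$

Both bounds in (22) also hold with $\frac{c_k}2(\hat a^k)^2$ in place of $H^k$. Types outside $\mathcal K$ therefore contribute at most $o(\mathcal V)$ to the gain. Under $\hat a$, their contribution and their expenditure are both $o(\mathcal V)$.

Fix $k\in\mathcal K$ and a small $\beta>0$. Divide the time interval into three regions:

$$
\mathrm I:\ T-s\ge\varepsilon^{2\chi-4\beta},\qquad \mathrm{II}:\ \varepsilon^{2\chi+4\beta}\le T-s<\varepsilon^{2\chi-4\beta},\qquad \mathrm{III}:\ T-s<\varepsilon^{2\chi+4\beta}.
$$

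Since $\zeta$ is differentiable at $2$, there is $\tau\in(0,1)$ such that

$$
\zeta(2\pm\tau)\ge\nu\pm\tau\chi-\tau\beta/2.
$$

Lemma 4 and Theorem 1 give, under every control,

$$
\mathbb E\int_{\mathrm I}Y^{2+\tau}ds+\mathbb E\int_{\mathrm{III}}Y^{2-\tau}ds\le C\varepsilon^{\nu+\tau\beta},\qquad \mathbb E\int_{\mathrm{II}}Y^2ds\le C_1\beta\,\mathcal V,\tag{23}
$$

with $C_1$ independent of $\beta$.

It remains to evaluate $\mathbb E\int_{\mathrm I}Y^2ds$, which could depend on the control. Define $Y^-$ like $Y$, with $P^-$ in place of $P$. By (i),

$$
|Y_s-Y^-_s|\le C\,\frac{\mathsf r_s+\varepsilon^{-2\delta}b_s\langle a\rangle_s}{\sqrt{T-s}}.
$$

The term with $\mathsf r$ has squared norm $o(\mathcal V)$. On $\mathrm I\cap\{b_s\le\varepsilon^{\chi-\beta}\}$, the other term is at most $C\varepsilon^{\beta-2\delta}\langle a\rangle_s$, and $\|\langle a\rangle\|\le\|a\|$. For larger values of $b_s$, Lemma 4 gives

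$$
\mathbb E[b_s^2;b_s>\varepsilon^{\chi-\beta}]\le\varepsilon^{-\tau(\chi-\beta)}\,\mathbb E\,b_s^{2+\tau}\le C\varepsilon^{\nu+\tau\beta/2-2\delta}.
$$

Choose $\delta<\tau\beta/20$. Then $\|(Y-Y^-)\mathbf 1_{\mathrm I}\|^2=o(\mathcal V)$. Parts (ii) and (iii) now give, uniformly on our class of controls,

$$
\mathbb E\int_{\mathrm I}Y^2ds=\big(2\chi-4\beta+o(1)\big)\,\mathfrak c\,\Theta_T\big((\partial_k\Phi)^2\big)\,\mathcal V.\tag{24}
$$

Insert (23) and (24) in (21). Let $n\to\infty$, and then let $\beta\downarrow0$. This gives $\limsup\mathcal G_n/\mathcal V\le C_*$. With (22), it also gives $(J_n(0)-J_n(\hat a))/\mathcal V\to C_*$.

Restricting to $T-s\ge\varepsilon^{2y}$ replaces $2\chi-4\beta$ in (24) by $\min\{2y,2\chi-4\beta\}$. This proves the expenditure formula. ∎

**Proof of Proposition 2.** Fix a small $\delta>0$. In (19), choose $\alpha$ so small that $\mathbb P(h_*<\varepsilon^\delta)\le C\varepsilon^{100}$. Since $\zeta(1)=1$, Lemma 4 gives $\mathbb EQ\le C\varepsilon^{1-\delta}$. Hence

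$$
\mathbb E|Y^k_s+\mathcal R^k_s|\le C\varepsilon^{1-2\delta}(T-s)^{-1/2}.
$$

A deterministic control can be taken outside the expectation in Proposition 3. Maximizing pointwise in $s$ then bounds its gain by $C\varepsilon^{2-4\delta}\ell$. Since $\delta$ is arbitrary, the claim follows. ∎

## 6 Discussion and conclusion

Under Assumption 1, the measure-valued control problem has an explicit solution to leading order in the steep-killing limit. The correlation within each type determines the exponent of the gain and which types receive support. Contagion enters only through the factor $\Theta^k_T$.

We have no closed form for $\chi_k$ or $\mathfrak c_k$, and no rate for the convergence in Theorem 2. The drift and mean-reversion terms of [1] are not covered. Weak feedback is used in an essential way, in Lemma 2 and in (14). When cascades can occur, the push need not be smaller than the noise, and we do not know whether the exponent persists.

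## Appendix A. Technical estimates without contagion

Fix a type, and let

$$
v(u,y)=\mathbb E\exp\Big(-\int_0^ue^{-y-Z_s}ds\Big).
$$

**Lemma A.1 (One bank).** *For $u\ge1$,*

$$
|\partial_yv(u,y)|\le Cu^{-1/2},\qquad\sqrt u\,e^{-y}v(u,y)\le Ce^{-|y|/2}.
$$

*The function $\varpi(u)=\sup_y|\sqrt u\,e^{-y}v(u,y)-\psi(y)|/\phi(y)$ is bounded on $[1,\infty)$ and tends to $0$ at infinity. For $1\le l\le H$,*

$$
\mathbb E\,\frac{\int_0^le^{-Z_u}du}{\int_0^He^{-Z_u}du}\le C\sqrt{l/H}.
$$

*Proof.* Bougerol's identity [16] states that, for a standard Brownian motion $W$, the variable $\sinh W_t$ has the law of an independent Brownian motion evaluated at $\int_0^te^{2W_s}ds$. With $t=\varsigma^2u/4$ and $z=\sqrt8\,e^{-y/2}/\varsigma$, it gives

$$
\sqrt{2\pi t}\;v(u,y)=\int_{\mathbb R}\cos(zw)\,\varphi_t(w)\,dw,\qquad\varphi_t(w)=\frac{e^{-(\operatorname{arsinh}w)^2/2t}}{\sqrt{1+w^2}}.
$$

Applying $z\partial_z$ to the right side gives $-\int\cos(zw)(w\varphi_t)'\,dw$. The total variation of $w\varphi_t$ is at most $4$, which proves the Lipschitz bound.

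For $u\ge1$, we have $|\varphi_t^{(j)}(w)|\le C_j(1+|w|)^{-1-j}$. Three integrations by parts give $\sqrt u\,v\le Ce^{3y/2}$. Together with the Lipschitz bound, this gives $\sqrt u\,v\le C(1+y^+)$, and the second bound follows.

One integration by parts and dominated convergence show that the integral tends to $2K_0(z)$ as $t\to\infty$. The Lipschitz bound makes this convergence locally uniform in $y$, and the second bound controls the tails. Hence $\varpi(u)\to0$.

The last claim is trivial if $l>H/2$. Otherwise, use (13) with $\varepsilon=1$ and the independence of the increments before and after time $u$. The expectation equals

$$
\int_0^l\!\!\int e^{-y}\,v(u,y)\,v(H-u,y)\,dy\,du\le C\int_0^l\frac{du}{\sqrt{uH}}.\qquad∎
$$

**Lemma A.2 (Two absorbed banks).** *Let $\mathsf g_u$ be the transition density of $\mathbf Z$ killed on leaving the quadrant. For $|\Sigma^{-1/2}y|\le\sqrt u$,*

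$$
|\mathsf g_u(y,x)-\mathfrak h(y)\,\mathfrak m_u(x)|\le C\,\frac{|y|}{\sqrt u}\,\mathfrak h(y)\,\mathfrak m_{2u}(x).
$$

*Moreover, $\mathsf g_u\mathfrak h=\mathfrak h$ and $\mathsf g_u\mathfrak m_h=\mathfrak m_{u+h}$.*

*Proof.* By scaling, take $u=1$. In wedge coordinates, the classical formula for the kernel [17] is

$$
\frac{2\nu}\pi\,e^{-(r^2+r'^2)/2}\sum_{j\ge1}I_{j\nu}(rr')\sin(j\nu\theta)\sin(j\nu\theta').
$$

Use $|\sin j\vartheta|\le j\sin\vartheta$ on $[0,\pi]$. Use also that $I_b(x)$ lies between the first term of its power series and $e^x$ times that term. For $r\le1$, the leading term is $\mathfrak h(y)\mathfrak m_1(x)$, up to the constant Jacobian. The remainder is at most $Cre^{4r'}$ times the leading term. This proves the bound.

The first identity holds because $\mathfrak h$ is harmonic, has polynomial growth, and vanishes on the boundary. For the second, divide the Chapman–Kolmogorov equation by $\mathfrak h(y)$, let $y\to0$, and use the symmetry of $\mathsf g_u$. ∎

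**Lemma A.3 (Two softly killed banks).** *Let $g\in\{\psi,\phi\}$ and $b>0$, and put*

$$
\Pi_S(y)=\mathbb E\prod_{i=1}^2g(y_i+Z^{(i)}_S)\exp\Big(-b\int_0^Se^{-y_i-Z^{(i)}_u}du\Big).
$$

*Then $\mathfrak c(g,b)=\lim_{S\to\infty}\int\mathfrak h\,\Pi_S$ exists in $(0,\infty)$, and for large $S$,*

$$
\|\Pi_S-\mathfrak c(g,b)\,\mathfrak m_S\|_{L^1}\le CS^{-\nu/2-1/9}.
$$

*In particular, $\mathfrak c_k=\mathfrak c(\psi_k,1)\in(0,\infty)$.*

*Proof.* By time reversal, $\Pi_S$ is the density at time $S$ of the killed pair started from $g\otimes g$. In this proof, $\lesssim$ allows a power of $\log S$.

Let $2S\le S'\le S^2$. Outside an event of measure smaller than any power of $1/S$, the starting coordinates have size at most $\log^2S$, unit-time oscillations before $S'$ are at most $\log S$, and the positions at $u=S,S'$ have size at most $\sqrt u\log^2S$. As in (S), a coordinate is then almost certainly killed if it reaches $-2\log^2S$, and almost certainly survives if it stays above $\log^2S$. Lemma A.2, applied to a shifted quadrant, gives $\|\Pi_S\|_{L^1}\lesssim S^{-\nu/2}$.

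Replace killing by absorption on $[S,S']$. Up to a negligible error, this matters only if the minimum of a coordinate lies in $[-2\log^2S,\log^2S]$. That event has conditional probability $\lesssim S'^{-1/2}$. Hence

$$
\|\Pi_{S'}-\Pi_S\,\mathsf g_{S'-S}\|_{L^1}\lesssim S^{-\nu/2}S'^{-1/2}.\tag{25}
$$

For $S'\le4S$, testing against $\mathfrak h$ gives $|\int\mathfrak h\,(\Pi_{S'}-\Pi_S)|\lesssim S^{-1/2}$. So the limit exists, and it is approached at this rate.

Now take $S=S'^{3/4}$ in (25). Use Lemma A.2 and the bound $\|\mathfrak m_{S'-S}-\mathfrak m_{S'}\|_{L^1}\le CSS'^{-1-\nu/2}$. This gives

$$
\|\Pi_{S'}-\mathfrak c\,\mathfrak m_{S'}\|_{L^1}\lesssim S'^{-\nu/2}\big(S'^{\nu/8-1/2}+S'^{-1/8}+S'^{-3/8}+S'^{-1/4}\big).
$$

Since $\nu<2$, the stated estimate follows.

For positivity, start at a point $y$ of the open quadrant and pass to the Doob transform by $\mathfrak h$. Let $V(x)=e^{-x_1}+e^{-x_2}$. We have $\mathfrak h(x)\le C|x|^{\nu-1}\min(x_1,x_2)$. For large $u$, Lemma A.2 therefore gives

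$$
\mathbb E^{\mathfrak h}_yV(\mathbf Z_u)\le C\int\mathfrak m_{2u}\,\mathfrak h\,V\le Cu^{-3/2}.
$$

So $E(y)=\int_0^\infty\mathbb E^{\mathfrak h}_yV(\mathbf Z_u)\,du$ is finite. By Jensen's inequality,

$$
\int\mathfrak h\,\Pi_S\ge\int_{(0,\infty)^2}g(y_1)\,g(y_2)\,\mathfrak h(y)\,e^{-bE(y)}\,dy>0
$$

for every $S$. ∎

## References

[1] A. Zhang and Y. Wang. Controlled McKean–Vlasov contagion with state-dependent killing. arXiv:2605.24833.

[2] B. Hambly and P. Jettkant. Control of McKean–Vlasov SDEs with contagion through killing at a state-dependent intensity. arXiv:2310.15854.

[3] B. Hambly, A. Petronilia, C. Reisinger, S. Rigger, and A. Søjmark. Contagious McKean–Vlasov problems with common noise: from smooth to singular feedback through hitting times. arXiv:2307.10800.

[4] N. Bush, B. Hambly, H. Haworth, L. Jin, and C. Reisinger. Stochastic evolution equations in portfolio credit modelling. *SIAM J. Financial Math.* 2, 2011.

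[5] S. Ledger. Sharp regularity near an absorbing boundary for solutions to second order SPDEs in a half-line with constant coefficients. arXiv:1303.6894.

[6] B. Hambly, S. Ledger, and A. Søjmark. A McKean–Vlasov equation with positive feedback and blow-ups. *Ann. Appl. Probab.* 29, 2019.

[7] S. Nadtochiy and M. Shkolnikov. Particle systems with singular interaction through hitting times: application in systemic risk modeling. *Ann. Appl. Probab.* 29, 2019.

[8] C. Cuchiero, C. Reisinger, and S. Rigger. Optimal bailout strategies resulting from the drift controlled supercooled Stefan problem. arXiv:2111.01783.

[9] S. Ledger and A. Søjmark. Uniqueness for contagious McKean–Vlasov systems in the weak feedback regime. arXiv:1811.12356.

[10] N. V. Krylov. Brownian trajectory is a regular lateral boundary for the heat equation. *SIAM J. Math. Anal.* 34, 2003.

[11] B. Mallein and P. Miłoś. Brownian motion and random walk above quenched random wall. arXiv:1507.08578.

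[12] W.-K. Chen. A Gaussian convexity for logarithmic moment generating functions with applications in spin glasses. arXiv:2311.08351.

[13] D. Denisov and V. Wachtel. Random walks in cones. *Ann. Probab.* 43, 2015.

[14] N. Elizarov and V. Wachtel. Co-existence of branching populations in random environment. arXiv:2502.18572.

[15] D. Arapov. Non-extinction probability for two branching processes in a joint random environment. arXiv:2606.08115.

[16] P. Bougerol. Exemples de théorèmes locaux sur les groupes résolubles. *Ann. Inst. H. Poincaré Sect. B* 19, 1983.

[17] S. Iyengar. Hitting lines with two-dimensional Brownian motion. *SIAM J. Appl. Math.* 45, 1985.
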